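# Sharp rates for approximating nearly nonexpansive mappings by nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mapping $T$ is $a$-nearly nonexpansive if $\|Tx-Ty\|\le\|x-y\|+a$. We prove that in a real Hilbert space every such mapping has a nonexpansive approximation $G$ with $\|Gx-Tx\|^3\le 12a^2\|Tx-c\|$, where $c$ is any prescribed point. For mappings with bounded range the error is thus $O(a^{2/3})$, independently of the dimension.

No normed space of dimension at least three does better. For each $a\in(0,1]$, such a space has a two-dimensional subspace on whose unit ball the worst error is at least an absolute constant times $a^{2/3}$. On unit balls of spaces of dimension at most $d$, where $d\ge3$, the worst error has order $\min\{1,\sqrt{da}\}$.

As an application, we show that bounded orbits of a scheme for triple hierarchical variational inequalities are asymptotic to orbits of the same scheme run with nonexpansive mappings, under explicit conditions on the parameters. If the approximation must retain all fixed points, the sharp order on bounded closed convex subsets of Hilbert space becomes $a^{1/2}$.

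**MSC:** 47H09; 46B20; 47J25

**Keywords:** nonexpansive mapping; sequence of nearly nonexpansive mappings; Hyers-Ulam stability; triple hierarchical variational inequality

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A hierarchical variational inequality is a variational inequality posed over the fixed point set of a nonexpansive mapping $T:C\to C$. A triple hierarchical variational inequality is posed, in turn, over the solution set of a hierarchical one. Strongly convergent methods for such problems were given by Yao *et al.* [1] and Ceng *et al.* [2].

Sahu *et al.* [3] extended these results by replacing $T$ with a *sequence of nearly nonexpansive mappings* in the sense of [4]. This is a sequence of mappings $T_n:C\to C$ such that

$$\|T_nx-T_ny\|\le\|x-y\|+a_n\quad\text{for all }x,y\in C,$$

where $a_n\to0$. Their scheme, whose data are recalled in Section 4, is

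$$x_{n+1}=P_C\big[\lambda_n\gamma\big(\alpha_ng(x_n)+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)T_nP_C(x_n-t_nAx_n)\big].\tag{1.1}$$

The reach of this extension depends on how far $T_n$ can lie from the nonexpansive mappings. This is a one-sided version of the question of Hyers and Ulam [5] on approximate isometries.

Call $T$ *$a$-nearly nonexpansive* if $\|Tx-Ty\|\le\|x-y\|+a$ throughout its domain. For a self-mapping $T$ of a set $C$, let $\delta(T)$ be its uniform distance from the nonexpansive self-mappings of $C$. For a normed space $X$, put

$$\Delta_X(a)=\sup\{\delta(T):\ T:B_E\to B_E\text{ is }a\text{-nearly nonexpansive}\},$$

where $E$ ranges over the closed subspaces of $X$ and $B_E$ is the closed unit ball of $E$.

The best earlier estimates known to us come from the theory of Lipschitz extension. In Hilbert space, Kirszbraun's theorem gives $\Delta_H(a)=O(\sqrt a)$ by a standard argument; see [6, Chapters 1 and 2] for approximation by extension. In dimension $d$, Begun's form [7] of Bourgain's almost extension theorem [8] gives $O(\sqrt{da})$. Naor [9], using mappings defined on nets in the sphere of $\ell_1^d$, showed that the dependence on $d$ in Bourgain's theorem is optimal up to a factor $d^{o(1)}$. His lower bounds concern mappings into a second space and do not determine the dependence on $a$.

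We show that the exponent $1/2$ is not the right one in Hilbert space, and we determine the best and the worst behavior among normed spaces. For $d=\dim X\ge3$ and $0<a\le1$, we prove that

$$c_0\,a^{2/3}\le\Delta_X(a)\le\min\{1,4\sqrt{da}\},\tag{1.2}$$

where $c_0>0$ is an absolute constant. Up to absolute constants, every Hilbert space attains the left-hand side and $\ell_1^d$ attains the right-hand side. The left-hand inequality can fail in dimension two.

The exponent $2/3$ matters for (1.1). Under the parameter conditions of [3], it makes $T_n$ a perturbation of a nonexpansive mapping by an error smaller than the weight $\alpha_n\lambda_n$ of the top level (Section 4). One fixed point can be retained in this approximation. Retaining two can force an error of order $\sqrt{a_n}$, even when all hypotheses of [3, Theorem 3.1] hold (Section 5).

## 2 Preliminaries

All spaces are real. We write $F(T)$ for the fixed point set of $T$, $P_C$ for the metric projection onto $C$, and $\mathcal D_B(T,G)=\sup_{x\in B}\|Tx-Gx\|$. An $a$-nearly nonexpansive mapping satisfies

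$$\|Tx-Ty\|^2-\|x-y\|^2\le2a\|Tx-Ty\|,\tag{2.1}$$

as one sees by factoring the left-hand side when it is positive.

We use the following known results.

**Lemma 2.1** (Kirszbraun; see [6, Chapter 1]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.2** ([7]; see [10, Lemma 3.1]) *Let $K$ be a convex subset of an $m$-dimensional normed space $E$, and let $r,b>0$. If $h:K+rB_E\to E$ is measurable and $b$-nearly nonexpansive, then the average of $h$ over $x+rB_E$ is a $(1+\frac{mb}{2r})$-Lipschitzian function of $x\in K$.*

**Lemma 2.3** ([11, 12]) *Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/k^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu k^2)}$. Then $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian for $\lambda\in(0,1)$. If $A:C\to H$ is $\alpha$-inverse strongly monotone, then $I-tA$ is nonexpansive for $t\in[0,2\alpha]$.*

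**Lemma 2.4** ([13]) *If $s_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $s_{n+1}\le(1-\beta_n)s_n+o(\beta_n)$, then $s_n\to0$.*

## 3 Main results

The first theorem requires no convexity, boundedness or continuity. Its proof combines duality with the resolvent of a reversible Markov chain, an idea taken from Ball's extension theorem [14].

**Theorem 3.1** *Let $D$ be a nonempty subset of a Hilbert space $H$, let $T:D\to H$ be $a$-nearly nonexpansive, and let $c\in H$. Then there is a nonexpansive mapping $G:D\to\overline{\operatorname{conv}}\,T(D)$ such that*

$$\|Gx-Tx\|^3\le12a^2\|Tx-c\|\quad\text{for all }x\in D.\tag{3.1}$$

*Proof* Replacing $T$ by $T-c$, we may assume that $c=0$. Fix distinct points $x_1,\dots,x_N\in D$ and a probability vector $\pi$ with positive entries, and put $y_i=Tx_i$. On $H^N$ we use the inner product $\langle f,h\rangle_\pi=\sum_i\pi_i\langle f_i,h_i\rangle$. The proof has four steps.

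Step 1. A least squares problem.

Let $z$ minimize $\|z-y\|_\pi^2$ over $z_1,\dots,z_N\in\operatorname{span}\{y_1,\dots,y_N\}$, subject to

$$\|z_i-z_j\|^2\le\|x_i-x_j\|^2\quad(i\ne j).\tag{3.2}$$

This is a finite-dimensional convex program, and $z=0$ satisfies the constraints strictly. Hence there are Lagrange multipliers $\omega_{ij}=\omega_{ji}\ge0$, vanishing at inactive constraints, such that

$$u:=y-z=Lz,\qquad\text{where }(Lf)_i=\frac1{\pi_i}\sum_{j\ne i}\omega_{ij}(f_i-f_j).$$

The operator $L$ is self-adjoint, and $\langle f,Lf\rangle_\pi=\sum_{i<j}\omega_{ij}\|f_i-f_j\|^2$. In particular,

$$\langle z,Lz\rangle_\pi=\langle x,Lx\rangle_\pi.\tag{3.3}$$

Let $M=(I+L)^{-1}$, so that $z=My$ and $(I-M)y=u$. If a real vector $f$ satisfies $(I+L)f\ge0$, then inspection of its smallest coordinate gives $f\ge0$. Thus $M$ has nonnegative entries. It also fixes constant vectors and is self-adjoint. Therefore the numbers $\nu_{ij}=\pi_iM_{ij}$ are nonnegative and symmetric, with $\sum_j\nu_{ij}=\pi_i$. It follows that

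$$\sum_{i,j}\nu_{ij}\langle f_i-f_j,h_i-h_j\rangle=2\langle f,(I-M)h\rangle_\pi.\tag{3.4}$$

Step 2. $\|u\|_\pi^2\le a\sum_{i,j}\nu_{ij}\|y_i-y_j\|$.

Since $L\ge0$, we have $I-M=L(I+L)^{-1}\le L$. By (3.3),

$$\langle y,(I-M)y\rangle_\pi=\langle z,Lz\rangle_\pi+\|u\|_\pi^2\ge\langle x,(I-M)x\rangle_\pi+\|u\|_\pi^2.$$

Now (3.4) and (2.1) give

$$2\|u\|_\pi^2\le\sum_{i,j}\nu_{ij}\big(\|y_i-y_j\|^2-\|x_i-x_j\|^2\big)\le2a\sum_{i,j}\nu_{ij}\|y_i-y_j\|.$$

Step 3. $\|u\|_\pi^2\le\sum_i\pi_i(12a^2\|y_i\|)^{2/3}$.

Define $Jv=\|v\|^{-2/3}v$ and $J0=0$. The mapping $J$ is continuous, and its derivative at $v\ne0$ is at least $\frac13\|v\|^{-2/3}I$. Integrating along the segment from $w$ to $v$, we obtain

$$\|v-w\|^2\le3\langle Jv-Jw,v-w\rangle\big(\|v\|^{2/3}+\|w\|^{2/3}\big).$$

Put $s=\|Jy\|_\pi$, so that $s^2=\sum_i\pi_i\|y_i\|^{2/3}$. The Cauchy-Schwarz inequality and (3.4) yield

$$\Big(\sum_{i,j}\nu_{ij}\|y_i-y_j\|\Big)^2\le3\cdot2\langle Jy,u\rangle_\pi\cdot2s^2\le12s^3\|u\|_\pi.$$

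Together with Step 2, this gives $\|u\|_\pi^3\le12a^2s^3$, which is the claim.

Step 4. Passage to a pointwise bound.

Let $Z$ be the compact convex set of all $z\in(\operatorname{conv}\{y_1,\dots,y_N\})^N$ satisfying (3.2). The minimizer $My$ belongs to $Z$. By Step 3,

$$\min_{z\in Z}\sum_i\pi_i\Big(\|z_i-y_i\|^2-(12a^2\|y_i\|)^{2/3}\Big)\le0$$

for every positive probability vector $\pi$, and hence, by continuity, for every probability vector. The sum is convex in $z$ and linear in $\pi$. By the minimax theorem, some $z\in Z$ makes all $N$ brackets nonpositive. This proves the theorem for finite sets.

In general, let $K_x$ be the set of points of $\overline{\operatorname{conv}}\,T(D)$ within distance $(12a^2\|Tx\|)^{1/3}$ of $Tx$. The product $\prod_{x\in D}K_x$ is compact in the product of the weak topologies. The conditions $\|Gx-Gx'\|\le\|x-x'\|$ define closed subsets of it, and these have the finite intersection property. Any point of their intersection is the required mapping. □

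Our first lower bounds come from a zigzag that cannot be shortened much by small displacements of its vertices.

**Proposition 3.1** *Let $E$ be a normed plane with basis $u,v$, where $\|u\|=1$. Let $f_\pm\in E^*$ have norm one and satisfy $f_\pm(u\pm v)=\|u\pm v\|$. Put*

$$\sigma=\frac{\|u+v\|+\|u-v\|}2-1,\qquad\kappa=\|f_+-f_-\|_{E^*},\qquad R=\max\{1,\|v\|\},$$

*and suppose that $\sigma>0$. Then for every $a>0$ there is a continuous $a$-nearly nonexpansive mapping $T:B_E\to B_E$ with*

$$\delta(T)\ge\frac1R\Big(\frac6\sigma+\frac{4\kappa}a\Big)^{-1}.$$

*Proof* Let $N=\lceil2\sigma/a\rceil$. Consider the polygonal path in $RB_E$ with vertices $z_0,\dots,z_{2N}$, where

$$z_{2k}=\frac kNu,\qquad z_{2k+1}=z_{2k}+\frac{u+v}{2N}.$$

Its length is $1+\sigma$. Parametrize it with constant speed as $\Gamma:[0,1]\to E$, so that $\Gamma(k/N)=(k/N)u$. Any parameter interval consists of whole periods and a remainder of total length at most $2/N$. Hence

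$$\|\Gamma(s)-\Gamma(s')\|\le|s-s'|+2\sigma/N\le|s-s'|+a.$$

Choose $\ell\in E^*$ with $\|\ell\|=\ell(u)=1$. Then $Tx=\Gamma(P_{[0,1]}\ell(x))$ is an $a$-nearly nonexpansive self-mapping of $RB_E$.

Let $G$ be a nonexpansive self-mapping of $RB_E$ within distance $\delta$ of $T$. Let $0=s_0<\dots<s_{2N}=1$ be the parameters of the vertices, and put $e_j=G(s_ju)-z_j$. Then $\|e_j\|\le\delta$. Let $f_j=f_+$ for even $j$ and $f_j=f_-$ for odd $j$. Summation by parts gives

$$1\ge\sum_{j=0}^{2N-1}f_j\big(G(s_{j+1}u)-G(s_ju)\big)=1+\sigma+\sum_{j=0}^{2N-1}f_j(e_{j+1}-e_j)\ge1+\sigma-(2+2N\kappa)\delta.$$

Since $\kappa\le2$ and $N\le1+2\sigma/a$, we get $\delta\ge(6/\sigma+4\kappa/a)^{-1}$. The mapping $x\mapsto T(Rx)/R$ on $B_E$ has the stated properties. □

**Corollary 3.1** *If $H$ is a Hilbert space of dimension at least two and $0<a\le1$, then*

$$\tfrac1{23}\,a^{2/3}\le\Delta_H(a)\le12^{1/3}a^{2/3}.$$

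*Proof* The upper bound is Theorem 3.1 with $c=0$. For the lower bound, take $v\perp u$ with $\|v\|=a^{1/3}$ in Proposition 3.1. Then $R=1$, $\sigma\ge\frac25a^{2/3}$ and $\kappa\le2a^{1/3}$. □

This argument uses the curvature of the circle, whereas a general unit sphere may have no point of finite positive curvature. The next theorem shows that a third dimension always supplies a suitable plane.

**Theorem 3.2** *There is an absolute constant $c_0>0$ with the following property. For every normed space $X$ of dimension at least three and every $a\in(0,1]$, there are a two-dimensional subspace $E$ and a continuous $a$-nearly nonexpansive mapping $T:B_E\to B_E$ such that $\delta(T)\ge c_0a^{2/3}$.*

*Proof* Choose an Auerbach basis $e_0,e_1,e_2$ of a three-dimensional subspace, so that

$$\max_i|\xi_i|\le\Big\|\sum_i\xi_ie_i\Big\|\le\sum_i|\xi_i|.$$

The function $f(x,y)=\|e_0+xe_1+ye_2\|$ on $\mathbb R^2$ is convex and 1-Lipschitzian in each variable. Put $r=a^{1/3}$ and

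$$Q(p,w)=f(p+w)+f(p-w)-2f(p).$$

This function is nonnegative, even and convex in $w$. In Steps 1-3 we find $p,w\in\mathbb R^2$ such that

$$\|p\|_1,\|w\|_1\le193,\qquad|w_1|=\frac r{2000},\qquad Q(p,w)\ge\frac{r^2}8,\qquad Q\big(p,\tfrac{11}{10}w\big)\le16r^2.\tag{3.5}$$

By compactness, the existence of such $p,w$ passes to uniform limits of $f$. So, during those steps, we may replace $f$ by its convolution with a centered Gaussian of small variance. The new function is smooth, convex and 1-Lipschitzian in each variable, and

$$f_{yy}>0,\qquad|y|\le f(x,y)\le2+|x|+|y|.$$

In particular, $f_y(x,\cdot)$ is an increasing homeomorphism from $\mathbb R$ onto $(-1,1)$.

Step 1. Choice of a vertical line.

For $|s|<1$, define

$$\psi(x,s)=\min_y\big(f(x,y)-sy\big),\qquad\Psi(x,s)=\psi(x+r,s)+\psi(x-r,s)-2\psi(x,s).$$

The function $\psi(\cdot,s)$ is convex and 1-Lipschitzian, so its second derivative is a positive measure of mass at most $2$. The function $\Psi(\cdot,s)$ is the convolution of this measure with $(r-|\cdot|)_+$. Hence $\Psi\ge0$ and $\int_{\mathbb R}\Psi(x,s)\,dx\le2r^2$. By Fubini's theorem, there is $x_0\in[0,1]$ with

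$$\int_{-1}^1\Psi(x_0,s)\,ds\le4r^2.\tag{3.6}$$

Step 2. Choice of an interval on that line.

Starting from $y_0=0$, choose an increasing sequence $(y_k)_{k\in\mathbb Z}$ such that the numbers $s_k=f_y(x_0,y_k)$ and $m_k=s_{k+1}-s_k$ satisfy

$$(y_{k+1}-y_k)m_k=r^2.$$

This is possible by the intermediate value theorem. Since $m_k<2$, we have $y_k\to\pm\infty$ as $k\to\pm\infty$, and so $\sum_km_k=2$.

Call $k$ *regular* if $m_{k-1},m_{k+1}\le4m_k$. Every other index satisfies $m_k<(m_{k-1}+m_{k+1})/4$, so those indices contribute at most $1$ to $\sum_km_k$. The middle thirds of the intervals $[s_k,s_{k+1}]$ with $k$ regular therefore have total length at least $1/3$.

The set of $s\in(-1,1)$ with $|s|>15/16$ has measure $1/8$. By (3.6), the set where $\Psi(x_0,s)>32r^2$ has measure at most $1/8$. We can thus fix a regular index $k$ and a number $s$ in the middle third of $[s_k,s_{k+1}]$ with

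$$|s|\le\tfrac{15}{16},\qquad\Psi(x_0,s)\le32r^2.$$

Put $h=y_{k+1}-y_k$, $\bar y=(y_k+y_{k+1})/2$ and $p=(x_0,\bar y)$. Let $y^*\in(y_k,y_{k+1})$ satisfy $f_y(x_0,y^*)=s$. Subtracting from $f$ its tangent plane at $(x_0,y^*)$, we obtain the nonnegative convex function

$$\varphi(x,y)=f(x,y)-\psi(x_0,s)-sy-\beta(x-x_0),\qquad|\beta|\le1.$$

It has the same second differences $Q$ as $f$.

By regularity, the two neighbors of $[y_k,y_{k+1}]$ have length at least $h/4$, and $|f_y(x_0,\cdot)-s|\le5m_k$ on the union of the three intervals. Outside $[y_k,y_{k+1}]$ we have $|f_y(x_0,\cdot)-s|\ge m_k/3$. Integrating from $y^*$ and using $hm_k=r^2$, we get

$$\varphi(x_0,y)\le7r^2\quad\text{if }|y-\bar y|\le\tfrac34h,\tag{3.7}$$

$$\varphi(x_0,y)\ge\frac{r^2}{3h}\Big(|y-\bar y|-\frac h2\Big)\quad\text{for all }y.\tag{3.8}$$

For $z=(0,\frac58h)$ we also have

$$Q(p,z)=\int_0^{5h/8}\big(f_y(x_0,\bar y+t)-f_y(x_0,\bar y-t)\big)\,dt\ge\frac h8m_k=\frac{r^2}8.\tag{3.9}$$

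Step 3. Tilting the interval.

Let $q_\pm$ minimize $f(x,y)-sy$ on the lines $x=x_0\pm r$. Write $q_\pm=q\pm b$, so that $q_1=x_0$ and $b_1=r$. Then

$$\varphi(q_+)+\varphi(q_-)=\Psi(x_0,s)\le32r^2.$$

Thus $\varphi(q)\le16r^2$, and (3.8) gives $|q_2-\bar y|\le49h$. It follows that (3.7) applies at the point $p'=p-(q-p)/99$. Since

$$p\pm\tfrac1{100}b=\tfrac1{100}q_\pm+\tfrac{99}{100}p',$$

we have $\varphi(p\pm b/100)\le8r^2$. By (3.7), the same bound holds at $p\pm\frac65z$. Consequently,

$$\varphi\le8r^2\ \text{ on }p+\Pi,\qquad Q(p,\cdot)\le16r^2\ \text{ on }\Pi,$$

where $\Pi=\operatorname{conv}\{\pm b/100,\pm\frac65z\}$.

By (3.9) and convexity, one of the two vectors $w=z\pm b/2000$ satisfies $Q(p,w)\ge r^2/8$. Moreover,

$$\tfrac{11}{10}w=\tfrac{11}{12}\cdot\tfrac65z\pm\tfrac{11}{200}\cdot\tfrac1{100}b\in\Pi.$$

Finally, $\psi(x_0,s)\le f(x_0,0)\le3$. At a point $(x,y)\in p+\Pi$ we therefore have $8\ge\varphi(x,y)\ge|y|/16-4$, that is, $|y|\le192$. Applying this to $p\pm w$ gives $|p_2|+|w_2|\le192$. This proves (3.5).

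Step 4. The plane $E$.

We return to the original function $f$. Put $U=e_0+p_1e_1+p_2e_2$, $V=w_1e_1+w_2e_2$ and $E=\operatorname{span}\{U,V\}$. Then

$$1\le\|U\|\le194,\qquad r/2000\le\|V\|\le193.$$

Apply Proposition 3.1 with $u=U/\|U\|$ and $v=V/\|U\|$. We have $R\le193$ and $\sigma=Q(p,w)/(2\|U\|)\ge r^2/3104$.

It remains to bound the norm $\kappa$ of $\Lambda=f_+-f_-$. Adding the two inequalities $f_\pm(U\pm\frac{11}{10}V)\le\|U\pm\frac{11}{10}V\|$, we obtain

$$\Lambda(V)\le10\big(Q(p,\tfrac{11}{10}w)-Q(p,w)\big)\le160r^2.$$

Also $\Lambda(U+V)\ge0\ge\Lambda(U-V)$, so $|\Lambda(U)|\le\Lambda(V)$. If $\|\xi U+\zeta V\|\le1$, then the $e_0$-coordinate gives $|\xi|\le1$, and hence $|\zeta|\le195/\|V\|\le390000/r$. Thus $\kappa\le7\cdot10^7r$. Since $a=r^3$, Proposition 3.1 proves the theorem with $c_0=10^{-11}$. □

**Remark 3.1** The dimension three cannot be lowered. Let $T=(T^1,\dots,T^m)$ be an $a$-nearly nonexpansive self-mapping of the unit ball of $\ell_\infty^m$. The functions $\inf_y(T^i(y)+\|x-y\|)+a/2$, truncated to $[-1,1]$, are the coordinates of a nonexpansive self-mapping within $a/2$ of $T$. The cases $m=1,2$ give $\Delta_{\ell_\infty^2}(a)\le a/2$.

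We now turn to the right-hand side of (1.2). Part (a) below follows directly from Begun's lemma, and part (b) shows that it is sharp in both variables.

**Theorem 3.3** *Let $0<a\le1$.*

(a) *If $\dim X=d$, then $\Delta_X(a)\le\min\{1,4\sqrt{da}\}$.*

(b) *If $d\ge3$, then $\Delta_{\ell_1^d}(a)\ge\frac1{2000}\min\{1,\sqrt{da}\}$.*

*Proof* (a) The zero mapping gives the bound $1$, so assume that $r=\sqrt{da}<1$. Let $T:B_E\to B_E$ be $a$-nearly nonexpansive. Choose a Borel mapping $q:B_E\to B_E$ with finitely many values and $\|q(x)-x\|\le a/2$. Then $T\circ q$ is measurable and $2a$-nearly nonexpansive.

Let $Gx\in B_E$ be the average of $T\circ q$ over $(1-r)x+rB_E$. By Lemma 2.2, the Lipschitz constant of $G$ is at most $(1-r)(1+da/r)=1-r^2$. Also $\|Gx-Tx\|\le2r+3a/2\le4r$.

(b) Let $n$ be the largest power of two with $3n\le d$, so that $n>d/6$. Let $W$ be an $n\times n$ Hadamard matrix. Since $W$ has entries $\pm1$ and $W^{\top}W=nI$,

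$$\|y\|_\infty\le\tfrac1n\|Wy\|_1\le\|y\|_2.\tag{3.10}$$

Put $N=\lceil(na)^{-1/2}\rceil$ and $\varepsilon=1/N$. Let $E$ be $\mathbb R^n\times\mathbb R^n$ with the norm

$$\|(x,y)\|=\sum_{j=1}^n\max\{|x_j|,|y_j|\}+\frac\varepsilon n\|Wy\|_1.$$

The mapping $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2,\frac\varepsilon nWy)$ embeds $E$ isometrically in $\ell_1^{3n}$.

Let $K=[0,\frac1{2n}]^n$, let $\bar x$ be the coordinatewise truncation of $x$ to $K$, and put $\omega=4\pi nN$. Define

$$T(x,y)=\big((1-\tfrac\varepsilon8)\bar x,\ w(\bar x)\big),\qquad w(x)_j=\frac{\sin\omega x_j}{2\omega}.$$

For two points of $E$, put $t=\|\bar x-\bar x'\|_1$. Since $|w(\bar x)_j-w(\bar x')_j|\le\min\{\frac12|\bar x_j-\bar x'_j|,\frac1\omega\}$, inequality (3.10) gives

$$\|T(x,y)-T(x',y')\|\le\Big(1-\frac\varepsilon8\Big)t+\varepsilon\sqrt{\frac t{2\omega}}\le t+\frac\varepsilon\omega.$$

Here $t\le\min\{\frac12,\|(x,y)-(x',y')\|\}$ and $\varepsilon/\omega\le a/(4\pi)$. As $T0=0$, the mapping $T$ is an $a$-nearly nonexpansive self-mapping of $B_E$.

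Let $G:B_E\to B_E$ be nonexpansive and within distance $\delta$ of $T$. For $x\in K$, write $(G-T)(x,0)=(\xi(x),\zeta(x))$. The functions $\xi,\zeta$ are Lipschitzian, and $\sum_j\max\{|\xi_j|,|\zeta_j|\}\le\delta$.

Almost everywhere on $K$, the derivative of $G(x,0)$ with respect to $x_j$ has norm at most one. By the first inequality in (3.10),

$$1-\tfrac\varepsilon8+\partial_j\xi_j+\varepsilon\cos(\omega x_j)\big(\tfrac12\cos(\omega x_j)+\partial_j\zeta_j\big)\le1.\tag{3.11}$$

Let $\chi(s)=1-\cos4\pi ns\ge0$. This function vanishes at both ends of $[0,\frac1{2n}]$. On that interval, $\chi$ has mean $1$ and $\chi(s)\cos^2\omega s$ has mean $1/2$. Furthermore,

$$|\chi'|\le4\pi n,\qquad\varepsilon\,|(\chi(s)\cos\omega s)'|\le12\pi n.$$

Multiply (3.11) by $\chi(x_j)$, take the mean $\mathbb E$ over $K$, and integrate by parts in $x_j$. We obtain

$$\frac\varepsilon8\le16\pi n\,\mathbb E\max\{|\xi_j|,|\zeta_j|\}.$$

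Summing over $j$ gives $\delta\ge\varepsilon/(128\pi)$. Since $\varepsilon\ge\frac12\min\{1,\sqrt{na}\}$, $n>d/6$ and $256\pi\sqrt6<2000$, part (b) follows. □

## 4 Applications

We first apply Theorem 3.1 to the scheme (1.1), and then consider approximations that retain the fixed point set.

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $F,A,\mu,\tau$ be as in Lemma 2.3. Let $g:C\to H$ be a $\rho$-contraction and $S:C\to C$ a nonexpansive mapping. Assume that $0<\gamma\le\tau$, $\alpha_n,\lambda_n\in(0,1)$ and $t_n\in[0,2\alpha]$.

**Theorem 4.1** *Let $\{T_n\}$ be a sequence of nearly nonexpansive self-mappings of $C$ with respect to $\{a_n\}$, and let $p$ be a common fixed point. Then there are nonexpansive mappings $G_n:C\to C$ with $G_np=p$ and the following properties.*

(a) *For every bounded set $B\subset C$, we have $\mathcal D_B(T_n,G_n)=O(a_n^{2/3})$.*

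(b) *Suppose that $\sum\alpha_n\lambda_n=\infty$ and $a_n=o((\alpha_n\lambda_n)^{3/2})$. Let $\{x_n\}$ be a bounded sequence generated by (1.1). Let $\{x_n'\}$ be generated by (1.1) with $G_n$ in place of $T_n$, from any initial point in $C$. Then $\|x_n-x_n'\|\to0$.*

*Proof* Theorem 3.1 with $c=p$ gives nonexpansive mappings $G_n:C\to C$ such that $G_np=p$ and

$$\|G_nx-T_nx\|^3\le12a_n^2(\|x-p\|+a_n).$$

This proves (a).

For (b), put $\beta_n=(1-\rho)\gamma\alpha_n\lambda_n$. By Lemma 2.3, the right-hand side of (1.1), with $G_n$ in place of $T_n$, is Lipschitzian in $x_n$ with constant

$$\lambda_n\gamma(\alpha_n\rho+1-\alpha_n)+1-\lambda_n\tau\le1-\beta_n.$$

The set $B$ of all points $P_C(x_n-t_nAx_n)$ is bounded, and

$$\|x_{n+1}-x'_{n+1}\|\le(1-\beta_n)\|x_n-x_n'\|+\mathcal D_B(T_n,G_n).$$

The last term is $o(\beta_n)$ by (a), so Lemma 2.4 applies. □

**Remark 4.1** Condition (iv) of [3, Theorem 3.1] requires $a_n=o(\alpha_n\lambda_n^2)$ and $\lambda_n^{1/\theta}=o(\alpha_n)$, where $\theta$ is the exponent of the error bound (v) assumed there. If $\theta\ge1$, then $\lambda_n=o(\alpha_n)$, and hence $a_n=o((\alpha_n\lambda_n)^{3/2})$. Thus Theorem 4.1(b) applies.

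The case $\theta<1$ occurs only when the constraint set in (v) is all of $C$. Indeed, the nonexpansive limit of the $T_n$ moves each point by at most twice its distance from that set.

The mappings $G_n$ need not have the same fixed points as the $T_n$. Requiring them to retain those points changes the exponent.

**Theorem 4.2** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space, and let $T:C\to C$ be $a$-nearly nonexpansive. Then there is a nonexpansive mapping $G:C\to C$ with $F(T)\subset F(G)$ and*

$$\mathcal D_C(T,G)\le\sqrt{2a\operatorname{diam}C}.$$

*The order $\sqrt a$ cannot be improved, even if $C$ is a square in the plane and $G$ is required to retain only two given fixed points.*

*Proof* The upper bound is the standard lifting argument. Put $r=\sqrt{2a\operatorname{diam}C}$, and let $(e_x)_{x\in C}$ be the unit vector basis of $\ell_2(C)$. In $H\oplus_2\ell_2(C)$, set $\hat x=(x,0)$ for $x\in F(T)$ and $\hat x=(x,re_x)$ otherwise. By (2.1), the mapping $\hat x\mapsto Tx$ is nonexpansive. Let $\hat T$ be an extension given by Lemma 2.1. Then $Gx=P_C\hat T(x,0)$ fixes $F(T)$ and satisfies $\|Gx-Tx\|\le r$.

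Sharpness is proved in (5.1) below. □

## 5 Numerical example

The following example completes the proof of Theorem 4.2. It also shows that the order $\sqrt{a_n}$ occurs under all hypotheses of [3, Theorem 3.1].

**Example 5.1** Let $H=\mathbb R^2$ and $C=[-1,1]^2$. For $0<b\le1$, define

$$T^{(b)}(x,y)=\big(x,\ \tfrac12P_{[-b,b]}(y)\cos4\pi x\big).$$

Since $|\cos4\pi x-\cos4\pi x'|^2\le8\pi|x-x'|$, any two points $z=(x,y)$ and $z'=(x',y')$ satisfy

$$\|T^{(b)}z-T^{(b)}z'\|^2\le|x-x'|^2+\tfrac12|y-y'|^2+4\pi b^2|x-x'|\le\big(\|z-z'\|+2\pi b^2\big)^2.$$

Thus $T^{(b)}$ is $a$-nearly nonexpansive with $a=2\pi b^2$. Its fixed point set is $Z=[-1,1]\times\{0\}$, and $\|z-T^{(b)}z\|\ge\frac12d(z,Z)$.

Let $G:C\to C$ be nonexpansive and fix $(1,0)$ and $(-1,0)$. For $k=-2,\dots,2$, write $G(k/4,b)=(k/4+\xi_k,\zeta_k)$. Comparison with the two fixed points gives $2\xi_k(k/4\pm1)\le b^2$, so $|\xi_k|\le b^2$. Comparison of consecutive points gives

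$$(\zeta_{k+1}-\zeta_k)^2\le\tfrac12(\xi_k-\xi_{k+1}).$$

The four right-hand sides have sum at most $b^2$. Hence $|\zeta_{k+1}-\zeta_k|\le b/2$ for some $k$. But the second coordinate of $T^{(b)}(k/4,b)$ is $(-1)^kb/2$. Therefore

$$\mathcal D_C(T^{(b)},G)\ge\frac b4\ge\frac{\sqrt a}{11}.\tag{5.1}$$

Now take $A=0$, a constant sequence $t_n>0$, and

$$T_n=T^{(n^{-1/3})},\qquad\alpha_n=(n+1)^{-1/8},\qquad\lambda_n=(n+1)^{-1/4}.$$

The mappings $T_n$ converge to the projection onto $Z$, and the error bound (v) of [3] holds with $\theta=1$. We have $\sum\alpha_n\lambda_n=\infty$ and $\lambda_n/\alpha_n\to0$. Both $a_n=2\pi n^{-2/3}$ and $\mathcal D_C(T_n,T_{n+1})=O(n^{-4/3})$ are $o(\alpha_n\lambda_n^2)$, and the deviations are summable. The two quotients in condition (ii) of [3] are $O(n^{-3/4})$ and $O(n^{-3/8})$. The remaining hypotheses, on solvability and on the iterates, hold because $C$ is compact and $A=0$.

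By Theorem 4.1, $T_n$ is within $O(n^{-4/9})=o(\alpha_n\lambda_n)$ of a nonexpansive mapping that fixes any one prescribed point of $Z$. In contrast, (5.1) shows that every sequence of nonexpansive mappings $G_n$ with $Z\subset F(G_n)$ satisfies

$$\frac{\mathcal D_C(T_n,G_n)}{\alpha_n\lambda_n}\ge\frac14\,n^{1/24}\to\infty.$$

## References

1. Yao, Y, Chen, R, Xu, HK: Schemes for finding minimum-norm solutions of variational inequalities. Nonlinear Anal. **72**, 3447-3456 (2010)
2. Ceng, LC, Ansari, QH, Yao, JC: Iterative methods for triple hierarchical variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **151**, 489-512 (2011)
3. Sahu, DR, Kang, SM, Sagar, V, Kumar, S: Iterative methods for triple hierarchical variational inequalities and common fixed point problems. Fixed Point Theory Appl. **2014**, 244 (2014)
4. Sahu, DR, Wong, NC, Yao, JC: A generalized hybrid steepest-descent method for variational inequalities in Banach spaces. Fixed Point Theory Appl. **2011**, Article ID 754702 (2011)
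5. Hyers, DH, Ulam, SM: On approximate isometries. Bull. Am. Math. Soc. **51**, 288-292 (1945)
6. Benyamini, Y, Lindenstrauss, J: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
7. Begun, B: A remark on almost extensions of Lipschitz functions. Isr. J. Math. **109**, 151-155 (1999)
8. Bourgain, J: Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. In: Geometrical Aspects of Functional Analysis. Lecture Notes in Math., vol. 1267, pp. 157-167. Springer, Berlin (1987)
9. Naor, A: Impossibility of almost extension. Adv. Math. **384** (2021). arXiv:2009.11373
10. Giladi, O, Naor, A, Schechtman, G: Bourgain's discretization theorem. Ann. Fac. Sci. Toulouse Math. **21**, 817-837 (2012). arXiv:1110.5368
11. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
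12. Takahashi, W, Toyoda, M: Weak convergence theorems for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **118**, 417-428 (2003)
13. Xu, HK, Kim, TH: Convergence of hybrid steepest-descent methods for variational inequalities. J. Optim. Theory Appl. **119**, 185-201 (2003)
14. Ball, K: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. **2**, 137-172 (1992)
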